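# How Small Can the Smoothing Parameter Be? Endpoint Matching and a Curl Dichotomy in Profiled Estimation of Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines how fast a diverging smoothing parameter $\lambda$ must grow with the sample size $n$ for profiled estimates of differential equations to be consistent. We treat smooth nonlinear systems with all components observed at equally spaced times with i.i.d. errors, and smooth in a Sobolev space. For $n^{1/3}\ll\lambda\ll n$, the outer criterion measures to leading order only the failure of the equation at the two ends of the record. Suppose that the model is correct, identifiable and affine in its parameters, at least one of which affects an end velocity. If some change of parameters alters the curl of the vector field along the trajectory but neither end velocity, the estimate is consistent exactly when $\lambda\gg n^{3/7}$. Otherwise it is consistent exactly when $\lambda\gg n^{1/3}$. We give a version for nonlinear parametrizations under a rank condition and calculate the limiting distributions for $\lambda\ll n$.

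## 1 Introduction

[Ramsay *et al.* 2007] estimate the parameter $\theta\in\mathbb R^p$ of a $d$-dimensional system

$$\dot x(t)=f(x,t|\theta),\qquad t\in[0,1],\tag{1}$$

from noisy observations $y_i$ of $x(t_i)$ by two nested minimizations. For each $\theta$, the *inner optimization* finds a smooth $x_\theta$ minimizing

$$J(x|\theta)=\sum_{i=1}^n|y_i-x(t_i)|^2+\lambda\int_0^1|\dot x-f(x,t|\theta)|^2dt.\tag{2}$$

The *outer optimization* then finds $\hat\theta$ minimizing

$$H(\theta)=\sum_{i=1}^n|y_i-x_\theta(t_i)|^2,\tag{3}$$

from which the penalty has been dropped.

[Hooker, 2007] studies the limit $\lambda\to\infty$ with the data fixed, where $\hat\theta$ approaches the least squares fit of exact solutions. [Qi and Zhao, 2010] let $n$ grow, with the initial values included in the outer parameter. They prove consistency when, in the scaling of (2), $\lambda/n\to\infty$, and efficiency under faster growth. [Xun *et al.* 2013] prove asymptotic normality for partial differential equations with the basis held fixed.

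We ask what the method estimates when $\lambda\to\infty$ but $\lambda\ll n$, meaning $\lambda/n\to0$. This is the range in which (2) is a nonparametric smoother. If (1) is misspecified, it is the only range in which the smooth can converge uniformly to the true curve (Remark 2.1).

One might expect $\hat\theta$ to behave here like gradient matching, which minimizes $\int|\dot x-f|^2$ along the observed curve. It does not. The criterion (3) first matches $f$ to the slope of the data at $t=0$ and $t=1$, which fixes at most $2d$ parameters. The remaining parameters are decided by a smaller term. That term competes with a quadratic form in the noise whose coefficient is the curl of $f$. The two stages give the thresholds $n^{1/3}$ and $n^{3/7}$. Both thresholds disappear if the penalty is kept in the outer criterion.

Several ingredients have precedents. [Rice and Rosenblatt, 1983] showed that boundary bias can dominate the integrated error of a smoothing spline, and this is the mechanism behind our leading term. Our kernel calculation is a first-order case of the equivalent kernels of [Silverman, 1984]. In gradient matching, [Brunel, 2008] found boundary terms that slow convergence without changing the limit; see also [Gugushvili and Klaassen, 2012]. Quadratic noise terms that take over at small bandwidths appear in [Cattaneo *et al.* 2014]. Root-$n$ results for related estimates, based on pre-smoothed data and on criteria other than (3), are given by [Clairon and Brunel, 2014] and [Atchadé and Mukherjee, 2026]. To our knowledge, the endpoint limit, the two thresholds and the role of the curl have not appeared in the literature.

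Like [Hooker, 2007], we smooth in a function space. Finite bases and unobserved components are not treated.

## 2 Theorems and Proofs

The following is assumed throughout. We observe $y_i=x_0(t_i)+\epsilon_i\in\mathbb R^d$ at $t_i=(i-\frac12)/n$. The $nd$ scalar errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. The functions $f$ and $x_0$ are infinitely differentiable, and $\theta$ ranges over a compact convex set $\Theta$. With $W^1$ the Sobolev space of functions with a square-integrable derivative, (2) is minimized over

$$\mathcal X=\{x\in(W^1)^d:\|x\|_\infty\le C_0\},\qquad C_0>\|x_0\|_\infty .$$

Inner minimizers exist by the direct method. If there are several, we take one with the smallest value of (3). This makes $H$ lower semicontinuous, and $\hat\theta$ is any measurable choice of global minimizer.

Let $r_\theta(t)=f(x_0(t),t|\theta)-\dot x_0(t)$ and $A_\theta(t)=\partial_xf(x_0(t),t|\theta)$, and put

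$$b_\theta=(r_\theta(0),r_\theta(1))\in\mathbb R^{2d},\qquad g_\theta=\dot r_\theta+A_\theta^\top r_\theta,\qquad \Omega_\theta=A_\theta^\top-A_\theta .$$

We call $\Omega_\theta$ the *curl* of $f$ along $x_0$. The first theorem does not require $x_0$ to solve (1).

**Theorem 2.1.** *There are random variables $c_n$ and $c_n'$, not depending on $\theta$, for which the following limits hold in probability, uniformly on $\Theta$.*

*(a) If $n^{1/3}\ll\lambda\ll n$, then*
$$n^{1/2}\lambda^{-3/2}\,(H(\theta)-c_n)\to\tfrac12\left(|r_\theta(0)|^2+|r_\theta(1)|^2\right).$$
*Hence the distance from $\hat\theta$ to the set of minimizers of $|b_\theta|$ tends to zero in probability.*

*(b) If $1\ll\lambda\ll n$, then*
$$\lambda^{-1}\,(J(x_\theta|\theta)-c_n')\to\int_0^1|r_\theta|^2dt .$$

Thus joint minimization of (2) has the same target as gradient matching, while profiling in general does not. For example, fit $\dot x=\theta$, with $\Theta=[-2,2]$, to data from $x_0=3t^2-2t^3$, which climbs from 0 to 1. For $n^{1/3}\ll\lambda\ll n$ the joint estimate tends to 1 and the profiled estimate tends to 0.

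For a correct model we use two further assumptions.

**(A1)** $x_0$ solves (1) at an interior point $\theta_0$ of $\Theta$, and $r_\theta\not\equiv0$ for $\theta\ne\theta_0$. With $\Phi(t)=\partial_\theta f(x_0(t),t|\theta_0)$, we have $\Phi\delta\not\equiv0$ for every $\delta\ne0$.

**(A2)** There are coordinates $\theta=(\alpha,\kappa)\in\mathbb R^{p_1}\times\mathbb R^{p-p_1}$, with $1\le p_1\le p$, $\theta_0=0$ and $\Theta$ convex, in which $b_\theta$ depends only on $\alpha$ and vanishes only at $\alpha=0$. The matrix $B=\partial_\alpha b_0$ has rank $p_1$.

Condition (A1) is ordinary identifiability. Condition (A2) separates the parameters that the endpoints can see from those they cannot, and it forces $p_1\le2d$. If $f$ is affine in $\theta$, then (A2) holds after an affine change of coordinates as soon as $b_\theta$ is not constant. For general $f$, it holds on a small $\Theta$ by the constant rank theorem whenever $\partial_\theta b_\theta$ has constant nonzero rank near $\theta_0$.

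Call the model *irrotational* if $\Omega_{(\alpha,\kappa)}$ does not depend on $\kappa$. This includes scalar equations, gradient systems and the case $p_1=p$. Call it *rotational* if $\Omega_{(0,\kappa)}$ is not constant in $\kappa$. When $f$ is affine in $\theta$, exactly one of these holds.

**Theorem 2.2.** *Assume (A1), (A2) and $\lambda\to\infty$.*

*(a) In an irrotational model, $\hat\theta\to\theta_0$ in probability if and only if $\lambda/n^{1/3}\to\infty$.*

*(b) In a rotational model, $\hat\theta\to\theta_0$ in probability if and only if $\lambda/n^{3/7}\to\infty$.*

The main tool is an expansion of $H$, given in Theorem 2.4.

### 2.1 Preliminaries

Unless stated otherwise, $1\ll\lambda\ll n$ and $n$ is large. Define a bandwidth and two noise levels by

$$h=(\lambda/n)^{1/2},\qquad \eta=(nh^3)^{-1/2}=n^{1/4}\lambda^{-3/4},\qquad \rho=(nh^{7/2})^{-1}=n^{3/4}\lambda^{-7/4}.$$

The conditions in Theorem 2.2 are $\eta\to0$ and $\rho\to0$. We assume neither for now, and use only

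$$h\to0,\quad h\eta^2=\lambda^{-1}\to0,\quad h\rho=\eta\lambda^{-1/2},\quad h\rho^2=\eta^4,\quad n^{-1}=h^3\eta^2\le h^2.\tag{4}$$

We write $X\lesssim Y$, or $X=O_p(Y)$, if with probability tending to one $|X|\le C_nY$ for all $\theta$, where $C_n$ is bounded in probability and does not depend on $\theta$.

The $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The $L^1$ and $L^4$ norms are $\|\cdot\|_1$ and $\|\cdot\|_4$. Let

$$\langle\psi,\phi\rangle_n=\frac1n\sum_i\psi(t_i)\cdot\phi(t_i),\qquad a(\psi,\phi)=\langle\psi,\phi\rangle_n+h^2\langle\dot\psi,\dot\phi\rangle,$$

with corresponding norms $\|\cdot\|_n$ and $\|\cdot\|_a$. At the boundary, write $[\phi]=\phi(1)-\phi(0)$ and $|\phi|_\partial^2=|\phi(0)|^2+|\phi(1)|^2$.

Comparing sum and integral cell by cell gives

$$|\langle\psi,\phi\rangle-\langle\psi,\phi\rangle_n|\le n^{-1}\left(\|\dot\psi\|\|\phi\|+\|\psi\|\|\dot\phi\|\right).\tag{5}$$

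Together with $\|\phi\|_\infty^2\le\|\phi\|^2+2\|\phi\|\|\dot\phi\|$, this yields

$$\|\phi\|+h\|\dot\phi\|+h^{1/2}\|\phi\|_\infty\le C\|\phi\|_a.\tag{6}$$

Define linear maps $S$, $R$ and $K$ into $(W^1)^d$ by requiring, for all $\phi$,

$$a(S\psi,\phi)=\langle\psi,\phi\rangle_n,\qquad a(R\psi,\phi)=\langle\psi,\phi\rangle,\qquad a(K\psi,\phi)=[\psi\cdot\phi].$$

Here $S$ is the linear smoothing spline. It uses only the values $\psi(t_i)$ and is symmetric for $\langle\cdot,\cdot\rangle_n$. From the definitions and (6),

$$\|S\psi\|_a\le\|\psi\|_n,\qquad\|R\psi\|_a\le C\|\psi\|,\qquad\|K\psi\|_a\le Ch^{-1/2}|\psi|_\partial,\tag{7}$$

$$\langle R\psi,\phi\rangle_n=\langle\psi,S\phi\rangle,\qquad\langle K\psi,\phi\rangle_n=[\psi\cdot S\phi].\tag{8}$$

**Lemma 2.1.** *For $g\in C^2$, we have $\|Sg-g\|_a\le Ch^{3/2}\|g\|_{C^2}$ and $\|Rg-g\|_a\le Ch\|g\|_{C^2}$.*

*Proof.* We have $a(g-Sg,\phi)=h^2\langle\dot g,\dot\phi\rangle=h^2([\dot g\cdot\phi]-\langle\ddot g,\phi\rangle)$, so (6) gives the first bound. By (5) and (6), $|a(Rg-Sg,\phi)|\le C(nh)^{-1}\|g\|_{C^1}\|\phi\|_a$, and $(nh)^{-1}\le h$. □

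The noise enters through $w=S\epsilon$ and $v=(S-S^2)\epsilon$.

**Lemma 2.2.** *Uniformly in $\psi$:*

*(a) $\|K\psi\|_n^2=\left(\frac1{2h}+O(1)\right)|\psi|_\partial^2$.*

*(b) Each of $\|w\|_a$, $\|v\|_a$, $|w|_\partial$, $|v|_\partial$, $\|w\|_4$ and $h\|\dot w\|_4$ is $O_p(h\eta)$.*

*(c) $\int|SK\psi|\,|\dot w|\,dt+\int|\frac d{dt}K\psi|\,|v|\,dt\lesssim\eta|\psi|_\partial$.*

*Proof.* Put $\nu=nh=(h\eta)^{-2}$, which tends to infinity. The function $S\psi$ is linear between the $t_i$ and constant outside $[t_1,t_n]$. Its values $s_i$ at the $t_i$ solve

$$s_i-\nu^2(s_{i+1}-2s_i+s_{i-1})=\psi(t_i),\qquad s_0=s_1,\quad s_{n+1}=s_n .$$

Extend the data to all $i\in\mathbb Z$ by even reflection about $t=0$ and $t=1$. The solution is then the convolution of the data with $\gamma_j=\gamma_0q^{|j|}$, where $q\in(0,1)$ solves $(1-q)^2=q/\nu^2$ and

$$\gamma_0=\frac{1-q}{1+q}=(1+4\nu^2)^{-1/2}.$$

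Summing geometric series gives $(\gamma*\gamma)_j=\gamma_0^2q^{|j|}\left(|j|+\frac{1+q^2}{1-q^2}\right)$. Let $U_n$ and $V_n$ interpolate linearly the values $\nu\gamma_j$ and $\nu(\gamma-\gamma*\gamma)_j$ at the points $j/\nu$. Then

$$w(t)=\frac1\nu\sum_{i\in\mathbb Z}U_n\Big(\frac{t-t_i}h\Big)\epsilon_i,\qquad v(t)=\frac1\nu\sum_{i\in\mathbb Z}V_n\Big(\frac{t-t_i}h\Big)\epsilon_i.\tag{9}$$

Since $\nu(1-q)\to1$, the functions $U_n$, $U_n'$ and $V_n$ are bounded by $Ce^{-|s|/2}$. They converge, locally uniformly away from 0, to $U$, $U'$ and $V$, where

$$U(s)=\tfrac12e^{-|s|},\qquad V(s)=\tfrac14(1-|s|)e^{-|s|}.$$

Collect the mirror images in (9) to write $w=\sum_{i=1}^nw_i(t)\epsilon_i$ and $v=\sum_{i=1}^nv_i(t)\epsilon_i$. No image of $t_i$ is closer to $t\in[0,1]$ than $t_i$ itself, so

$$|w_i(t)|+h|\dot w_i(t)|+|v_i(t)|\le C\nu^{-1}e^{-|t-t_i|/(2h)}.\tag{10}$$

Hence $w(t)$, $h\dot w(t)$ and $v(t)$ have fourth moments at most $C\nu^{-2}=C(h\eta)^4$, uniformly in $t$. Markov's inequality and $\|v\|_a\le2\|w\|_a$ give (b).

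Write $K\psi=k_1\psi(1)-k_0\psi(0)$, where the scalar function $k_j$ satisfies $a(k_j,\phi)=\phi(j)$. Note that $k_1(t)=k_0(1-t)$. By (8),

$$k_0(t_i)=nw_i(0)=n(1-q)q^{i-1}+O\left(h^{-1}e^{-1/(2h)}\right).$$

Therefore $\|k_0\|_n^2=n\gamma_0+o(1)=1/(2h)+O(1)$ and $\langle k_0,k_1\rangle_n=o(1)$. This proves (a).

The equation defining $k_0$ gives $h^2\dot k_0(t)=-n^{-1}\sum_{t_i>t}k_0(t_i)$. By (10), $\|\dot k_0\|_1\le C/h$ and $\|Sk_0\|_1\le Cn^{-1}\sum_i|k_0(t_i)|\le C$. So $\int|Sk_j||\dot w|$ and $\int|\dot k_j||v|$ have expectation $O(\eta)$, which proves (c). □

For a function $\Omega(t)$ with values in the skew-symmetric matrices, define

$$\xi_n=\frac2{h\eta}\,(-v(0),v(1))\in\mathbb R^{2d},\qquad\zeta_n(\Omega)=nh^{3/2}\langle\Omega\dot w,v\rangle .$$

**Lemma 2.3.** *We have $|\zeta_n(\Omega)|\lesssim\|\Omega\|_{C^1}$ uniformly in $\Omega$. The vector $\xi_n$ and the values of $\zeta_n$ at finitely many fixed $\Omega\in C^1$ converge jointly to centered normal variables $\xi$ and $\zeta(\Omega)$. Here $\xi$ is independent of $\zeta$, and*

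$$\operatorname{Var}\xi=\frac{\sigma^2}4I,\qquad\operatorname{Var}\zeta(\Omega)=\frac{3\sigma^4}{256}\int_0^1\operatorname{tr}(\Omega^\top\Omega)\,dt .$$

*Proof.* We have $\zeta_n(\Omega)=\sum_{i,j}\epsilon_i^\top M_{ij}\epsilon_j$, with $M_{ij}=nh^{3/2}\int\Omega\,v_i\dot w_j\,dt$. By (10),

$$|M_{ij}|\le C\|\Omega\|_\infty\,n^{-1}h^{-1/2}e^{-|i-j|/(4\nu)}.\tag{11}$$

Each $M_{ij}$ is skew, so no scalar error appears squared. Thus $\zeta_n(\Omega)$ has mean zero and, in the Frobenius norm,

$$\operatorname{Var}\zeta_n(\Omega)=2\sigma^4\sum_{i,j}\left|\tfrac12(M_{ij}-M_{ji})\right|^2\le C\|\Omega\|_\infty^2.\tag{12}$$

This holds for all bounded measurable $\Omega$. Writing $\Omega(t)=\Omega(0)+\int_0^t\dot\Omega$ gives

$$|\zeta_n(\Omega)|\le C\|\Omega\|_{C^1}\sum_E\Big(|\zeta_n(E)|+\int_0^1|\zeta_n(E1_{(s,1]})|\,ds\Big),$$

where $E$ runs over a basis of the skew matrices. The sum has bounded expectation by (12), which proves the first claim.

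If $t_i\to t\in(0,1)$ and $(t_i-t_j)/h\to s$, then $nh^{1/2}M_{ij}\to\Omega(t)(V*U')(s)$. For $s\ge0$ we have $(V*U)(s)=\frac1{16}(1+s-s^2)e^{-s}$. So $V*U'$ is the odd function equal to $\frac1{16}(s^2-3s)e^{-s}$ for $s\geq 0$, and its square integrates to $3/512$ over $\mathbb R$. Dominated convergence in (12), justified by (11), gives the stated variance of $\zeta(\Omega)$. By (9), each entry of $\xi_n$ has variance tending to $16\sigma^2\int_0^\infty V^2=\sigma^2/4$, and the covariances tend to zero.

It remains to prove asymptotic normality of $c\cdot\xi_n+\zeta_n(\Omega)$. This is a multilinear polynomial of degree at most two in the errors. By (10) and (11), the squared coefficients of the terms containing any one error sum to $O(1/\nu)$.

We use Theorem 2.1 of [Mossel *et al.* 2010]. It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. It states that replacing the variables by standard normals changes the distribution function by an amount tending uniformly to zero with the largest of these sums. We may therefore take the errors to be Gaussian.

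By (11), the quadratic part has operator norm $O(h^{1/2})$, and its trace is zero. Diagonalizing it turns the polynomial into $\sum_k\{\ell_kX_k+\mu_k(X_k^2-1)\}$, with $X_k$ independent standard normals and $\max|\mu_k|\to0$. The logarithm of its characteristic function at $s$ is

$$\sum_k\Big\{-\tfrac12\log(1-2is\mu_k)-is\mu_k-\frac{s^2\ell_k^2}{2(1-2is\mu_k)}\Big\}=-\frac{s^2}2\sum_k(\ell_k^2+2\mu_k^2)+o(1).$$

This gives joint normality and independence. □

### 2.2 The inner optimization

We drop the subscript $\theta$ and put

$$m=\eta+\|r\|_{C^3},\qquad\tau=\eta+h^{1/2}.$$

Then $\|g\|_{C^2}\le Cm$ and $h^{1/2}m\le C\tau$. By (4), $h^{1/2}m\to0$ uniformly in $\theta$. Define

$$F(z)=f(x_0(t)+z,t|\theta)-\dot x_0(t),\qquad G(z)=F_t(z)+F_z(z)^\top F(z),\qquad D=G_z(0),$$

where subscripts denote partial derivatives. Thus $F(0)=r$, $F_z(0)=A$ and $G(0)=g$. Write the smooth as

$$x_\theta=x_0+z,\qquad z=w+u .$$

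The first approximation to $u$ is a boundary layer $u_0$, and $u_1$ is a correction:

$$u_0=h^2Kr,\qquad z_0=w+u_0,\qquad u_1=h^2K(Az_0)+h^2R(\Omega\dot z_0).$$

**Theorem 2.3.** *With probability tending to one, for all $\theta$,*

$$u=h^2KF(z)+h^2R\Psi,\qquad\Psi=\left(F_z(z)^\top-F_z(z)\right)\dot z-G(z).\tag{13}$$

*Moreover,*

$$\|u\|_a\lesssim h^{3/2}m,\qquad\|z\|_4+|z|_\partial\lesssim hm,\qquad\|\dot z\|\lesssim m,\tag{14}$$

$$|F(z)-r-Az_0|_\partial\lesssim h^{3/2}m,\tag{15}$$

$$\|u-u_0-u_1+h^2g\|_a\lesssim h^{5/2}m\tau,\tag{16}$$

$$\|\Psi-\Omega(\dot z_0+\dot u_1)+g+Dw\|\lesssim hm\tau.\tag{17}$$

*Proof.* Completing the square in (2) gives

$$n^{-1}J(x_0+z|\theta)=\|\epsilon\|_n^2-\|w\|_a^2+\|u\|_a^2-2h^2\langle\dot z,F(z)\rangle+h^2\|F(z)\|^2.\tag{18}$$

By (6) and Lemma 2.2, $\|w\|_\infty\lesssim h^{1/2}\eta\to0$. So $x_0+w\in\mathcal X$ with probability tending to one, and we may compare the minimizer with $u=0$. As $F$ is bounded and Lipschitz on the relevant compact set,

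$$\begin{aligned}\|u\|_a^2&\le2h^2\langle\dot u,F(z)\rangle+2h^2\langle\dot w,F(z)-F(w)\rangle+h^2\left(\|F(w)\|^2-\|F(z)\|^2\right)\\&\lesssim(h+h^2\eta)\|u\|_a .\end{aligned}$$

Hence $\|u\|_a\lesssim h$, and $\|z\|_\infty\to0$ in probability uniformly in $\theta$. The constraint defining $\mathcal X$ is therefore inactive, and for all $\phi$,

$$\langle z-\epsilon,\phi\rangle_n+h^2\langle\dot z-F(z),\ \dot\phi-F_z(z)\phi\rangle=0.\tag{19}$$

Integration by parts gives $\langle F,\dot\phi\rangle=[F\cdot\phi]-\langle F_t+F_z\dot z,\phi\rangle$. This turns (19) into $a(u,\phi)=h^2[F(z)\cdot\phi]+h^2\langle\Psi,\phi\rangle$, which is (13).

By (6) and Lemma 2.2,

$$|F(z)|_\partial\lesssim m+h^{-1/2}\|u\|_a,\qquad\|\Psi\|\lesssim m+h^{-1}\|u\|_a .$$

So (7) and (13) give $\|u\|_a\lesssim h^{3/2}m+h\|u\|_a$, and (14) follows. It then follows that $\|\Psi\|\lesssim m$ and $|F(z)-r|_\partial\lesssim hm$. Using (13) again,

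$$\|u-u_0\|_a\lesssim h^2m.\tag{20}$$

The left side of (15) is at most $C(|u-u_0|_\partial+|z|_\partial^2)\lesssim h^{3/2}m+h^2m^2$. This proves (15).

Next we bound the nonlinear parts of $\Psi$:

$$\big\|\,|z|\,|\dot z|\,\big\|\le\|z\|_4\|\dot w\|_4+\|z\|_\infty\|\dot u\|\lesssim hm\eta+(h^{1/2}\eta+hm)h^{1/2}m\lesssim hm\tau,$$

$$\|G(z)-g-Dw\|\lesssim\|u\|+\|z\|_4^2\lesssim h^{3/2}m .$$

Together these give

$$\|\Psi-\Omega\dot z+g+Dw\|\lesssim hm\tau.\tag{21}$$

By (20) and Lemma 2.2, $\|\dot z-\dot z_0\|+\|Dw\|\lesssim hm$. Hence $\|\Psi-\Omega\dot z_0+g\|\lesssim hm(1+\eta)$. Insert this and (15) into (13), and replace $Rg$ by $g$ using Lemma 2.1. The left side of (16) is then $O_p(h^3m(1+\eta))$, which suffices because $h^{1/2}(1+\eta)\le\tau$.

Finally, (16) gives $\|\dot z-\dot z_0-\dot u_1\|\lesssim h^{3/2}m\tau$, and (17) follows from (21). □

### 2.3 The outer optimization

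**Theorem 2.4.** *Let $1\ll\lambda\ll n$ and $c_n=n\|\epsilon-w\|_n^2$. Uniformly in $\theta$,*

$$\begin{aligned}\frac{H(\theta)-c_n}{nh^3}={}&\tfrac12|b_\theta|^2-\eta\,b_\theta\cdot\xi_n\\&+h\Big\{\|g_\theta\|^2-2[r_\theta\cdot g_\theta]-2\rho\,\zeta_n(\Omega_\theta)+Q_n(b_\theta,\theta)+O_p(m^2\tau)\Big\}.\end{aligned}\tag{22}$$

*The random function $Q_n$ satisfies, uniformly in its arguments,*

$$|Q_n(b,\theta)|\lesssim(\eta+|b|)^2,\qquad|Q_n(b,\theta)-Q_n(b,\theta')|\lesssim(\eta+|b|)^2|\theta-\theta'|.\tag{23}$$

*Proof.* Since $v=S(\epsilon-w)$, we have $\langle\epsilon-w,u\rangle_n=a(v,u)$. By (13), this gives the exact identity

$$n^{-1}(H(\theta)-c_n)=\|u\|_n^2-2h^2[F(z)\cdot v]-2h^2\langle\Psi,v\rangle.\tag{24}$$

Write $\approx$ for equality up to $O_p(h^4m^2\tau)$, and let $\beta=\eta+|b|\le Cm$. From (6), (7) and Lemma 2.2,

$$\|u_0\|_a\lesssim h^{3/2}\beta,\quad|z_0|_\partial\lesssim h\beta,\quad\|u_1-h^2R(\Omega\dot w)\|_a\lesssim h^{5/2}\beta,\quad\|u_1\|_a\lesssim h^2\beta.\tag{25}$$

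*The first term of (24).* By (14), (16) and (25), $\|u\|_n^2\approx\|u_0+u_1-h^2g\|_n^2$. By (5), $h^4\|g\|_n^2\approx h^4\|g\|^2$. By (8), (25) and Lemma 2.1,

$$h^2\langle u_0,g\rangle_n=h^4[r\cdot Sg]\approx h^4[r\cdot g],$$

$$h^2\langle u_1,g\rangle_n\approx h^4\langle\Omega\dot w,Sg\rangle\approx h^4\langle\dot w,\Omega^\top g\rangle\approx0 .$$

The last step holds because integration by parts gives $\langle\dot w,\Omega^\top g\rangle\lesssim h\eta m$. Hence

$$\|u\|_n^2\approx\|u_0+u_1\|_n^2+h^4\|g\|^2-2h^4[r\cdot g].$$

*The second term.* By (15) and the definition of $\xi_n$,

$$2h^2[F(z)\cdot v]\approx h^3\eta\,b\cdot\xi_n+2h^2[Az_0\cdot v].$$

*The third term.* By Lemma 2.1, $\langle g,v\rangle_n=\langle g-Sg,w\rangle_n\lesssim h^{5/2}m\eta$. By (5), replacing this sum by an integral costs $O_p(m\eta/n)$, and $1/n=h^3\eta^2\le h^2\tau$. So $h^2\langle g,v\rangle\approx0$. Then (17) gives

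$$h^2\langle\Psi,v\rangle\approx h^4\rho\,\zeta_n(\Omega)+h^2\langle\Omega(\dot u_0+\dot u_1)-Dw,\ v\rangle .$$

Substituting into (24) gives (22), with

$$h^4Q_n=\|u_0+u_1\|_n^2-\tfrac12h^3|b|^2-2h^2[Az_0\cdot v]-2h^2\langle\Omega(\dot u_0+\dot u_1)-Dw,\ v\rangle .$$

*Bounds on $Q_n$.* Lemma 2.2(a) gives $\|u_0\|_n^2-\frac12h^3|b|^2\lesssim h^4\beta^2$. Lemma 2.2(c), with (8) and (25), gives

$$\langle u_0,u_1\rangle_n=h^2\langle\Omega\dot w,Su_0\rangle+O_p(h^4\beta^2)\lesssim h^4\beta^2,\qquad h^2\langle\Omega\dot u_0,v\rangle\lesssim h^4\beta^2 .$$

The other terms are $O_p(h^4\beta^2)$ by (25), Lemma 2.2(b) and the Cauchy–Schwarz inequality.

Now $Q_n$ depends on $\theta$ only through $b$, $A$ and $D$, and we write $Q_n(b,\theta)$ for its value at $(b,A_\theta,D_\theta)$. For fixed $b$ it is a polynomial of degree at most two in $(A,D)$. The bound $|Q_n|\lesssim\beta^2$ used only the supremum norms of $A$ and $D$, so it holds uniformly on any ball of continuous pairs $(A,D)$. A quadratic polynomial bounded on a ball is Lipschitz on a smaller concentric ball, with constant proportional to the bound, as one sees by restricting it to lines. Since $(A_\theta,D_\theta)$ is Lipschitz in $\theta$, (23) follows. □

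We can now prove the two main theorems.

*Proof of Theorem 2.1.* In (a), $\eta\to0$, and $h\rho\to0$ by (4). So every term of (22) except $\frac12|b_\theta|^2$ tends to zero uniformly. The claim about $\hat\theta$ follows by compactness.

For (b), use (18) with $c_n'=n(\|\epsilon\|_n^2-\|w\|_a^2)$. By (14), each of

$$h^{-2}\|u\|_a^2,\qquad\langle\dot z,r\rangle=[z\cdot r]-\langle z,\dot r\rangle,\qquad\langle\dot z,F(z)-r\rangle,\qquad\|F(z)\|^2-\|r\|^2$$

is $O_p(hm^2)$, and $hm^2\to0$ uniformly. □

*Proof of Theorem 2.2.* All limits are in probability. By passing to subsequences, it is enough to consider four cases.

*Sufficiency when $h\to0$.* Here $\eta\to0$, so $\hat\alpha\to0$ by Theorem 2.1(a) and (A2). With probability tending to one, $(\hat\alpha,0)\in\Theta$ and therefore $H(\hat\theta)\le H(\hat\alpha,0)$. The first line of (22) takes the same value at these two points. At both points, $[r\cdot g]$, $Q_n$ and the remainder tend to zero. Also $g_{(\hat\alpha,0)}\to0$. Hence

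$$\|g_{\hat\theta}\|^2\le2\rho\,\zeta_n\left(\Omega_{\hat\theta}-\Omega_{(\hat\alpha,0)}\right)+o_p(1).$$

The first term on the right vanishes in an irrotational model. In a rotational model it is $O_p(\rho)$, and $\rho\to0$. So $\|g_{\hat\theta}\|\to0$.

If $\alpha=0$ and $g_\theta\equiv0$, then $r_\theta$ solves $\dot r=-A_\theta^\top r$ with $r(0)=0$. Thus $r_\theta\equiv0$, and $\theta=\theta_0$ by (A1). Compactness now gives $\hat\theta\to\theta_0$.

*Sufficiency when $h\ge c>0$.* Let $z=x_{\hat\theta}-x_0$. The inequality $J(x_{\hat\theta}|\hat\theta)\le J(x_0|\hat\theta)$ gives $\|\dot z\|=O_p(1)$. Summation by parts and Kolmogorov's maximal inequality give $\langle\epsilon,\phi\rangle_n\lesssim n^{-1/2}\|\phi\|_{W^1}$, uniformly in $\phi$. Since

$$H(\hat\theta)\le H(\theta_0)\le J(x_0|\theta_0)=n\|\epsilon\|_n^2,$$

we have $\|z\|_n^2\le2\langle\epsilon,z\rangle_n\to0$. With the bound on $\dot z$, this gives $\|z\|_\infty\to0$, so (19) holds.

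In (19), take $\phi$ to solve $\dot\phi-F_z(z)\phi=r_{\hat\theta}$ with $\phi(0)=0$. This $\phi$ is bounded in $W^1$, so

$$\langle\dot z-F(z),r_{\hat\theta}\rangle=h^{-2}\langle\epsilon-z,\phi\rangle_n\to0 .$$

After integration by parts, the left side is $-\|r_{\hat\theta}\|^2+o_p(1)$. Thus $\|r_{\hat\theta}\|\to0$, and (A1) gives consistency.

*Inconsistency when $\eta\ge c>0$.* Now $h\to0$, and $m$ and $\tau$ are $O(\eta)$. Dividing (22) by $\eta$ and using (4), we obtain uniformly in $\theta$

$$\frac{H(\theta)-c_n}{nh^3\eta}=\frac{|b_\theta|^2}{2\eta}-b_\theta\cdot\xi_n+o_p(1).$$

If $\hat\theta\to\theta_0$, the minimum of this expression tends to zero. Fix any $\theta_1$ with $b_{\theta_1}\ne0$. By Lemma 2.3, the value at $\theta_1$ is below $-1$ with probability bounded away from zero. This is a contradiction.

*Inconsistency in a rotational model when $\eta\to0$ and $\rho\ge c>0$.* Again $h\to0$. By convexity and continuity, there is an interior point $(0,\kappa_1)$ of $\Theta$ with $\Delta=\Omega_{(0,\kappa_1)}-\Omega_{(0,0)}\not\equiv0$. If $\hat\theta\to\theta_0$, then $(\hat\alpha,\kappa_1)\in\Theta$ with probability tending to one, and (22) gives

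$$0\le\frac{H(\hat\alpha,\kappa_1)-H(\hat\theta)}{nh^4\rho}\le\frac{\|g_{(0,\kappa_1)}\|^2}c-2\zeta_n(\Delta)+o_p(1).$$

This is impossible, because $\zeta_n(\Delta)$ has a nondegenerate normal limit. □

**Remark 2.1.** In the second case, the step from $\|z\|_\infty\to0$ to $\|r_{\hat\theta}\|\to0$ did not use (A1). So if $x_0$ solves (1) for no $\theta\in\Theta$, the fitted curve can converge uniformly to $x_0$ only if $\lambda/n\to0$.

## 3 Calculations for the limiting distribution

### 3.1 The variance of $\hat\theta$

Assume (A1) and (A2). Let $\Gamma=\dot\Phi+A_{\theta_0}^\top\Phi$, and split the columns as $\Phi=(\Phi_\alpha,\Phi_\kappa)$ and $\Gamma=(\Gamma_\alpha,\Gamma_\kappa)$. Let $\Omega^{(j)}=\partial\Omega_\theta/\partial\kappa_j$ at $\theta_0$. Define

$$N=\int_0^1\Gamma_\kappa^\top\Gamma_\kappa\,dt,\qquad L=\int_0^1\Gamma_\kappa^\top\Gamma_\alpha\,dt-\left[\Gamma_\kappa^\top\Phi_\alpha\right],\qquad\Sigma_{jk}=\int_0^1\operatorname{tr}\left(\Omega^{(j)\top}\Omega^{(k)}\right)dt .$$

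The matrix $N$ is positive definite. Indeed, $\Phi_\kappa$ vanishes at both ends, so $\Gamma_\kappa\delta\equiv0$ forces $\Phi_\kappa\delta\equiv0$, and then $\delta=0$ by (A1). Let $Z_n$ be the vector with entries $\zeta_n(\Omega^{(j)})$.

**Theorem 3.1.** *Assume (A1), (A2) and $\lambda\ll n$. In an irrotational model, suppose $\lambda\gg n^{1/3}$ and set $\rho_*=0$. In a rotational model, suppose $\lambda\gg n^{3/7}$ and set $\rho_*=\rho$. In either case,*

$$\hat\alpha=\eta\,(B^\top B)^{-1}B^\top\xi_n+o_p(\eta),\qquad\hat\kappa=N^{-1}(\rho_*Z_n-L\hat\alpha)+o_p(\eta+\rho_*).$$

*Consequently, in distribution,*

$$n^{-1/4}\lambda^{3/4}\,\hat\alpha\to\mathcal N\Big(0,\ \frac{\sigma^2}4(B^\top B)^{-1}\Big).$$

*If the model is irrotational or $\lambda\gg n^{1/2}$, then $\hat\kappa=-N^{-1}L\hat\alpha+o_p(\eta)$. If it is rotational and $\lambda\ll n^{1/2}$, then*

$$n^{-3/4}\lambda^{7/4}\,\hat\kappa\to\mathcal N\Big(0,\ \frac{3\sigma^4}{256}N^{-1}\Sigma N^{-1}\Big).$$

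*Proof.* By Theorem 2.2, $\hat\theta\to0$. Also $\tau\to0$ and $\rho_*\to0$. Near $\theta=0$ we have $m\le C(\eta+|\theta|)$ and, with remainders in $C^1$,

$$r_\theta=\Phi\theta+O(|\theta|^2),\qquad g_\theta=\Gamma\theta+O(|\theta|^2),\qquad\Omega_{(\alpha,\kappa)}-\Omega_{(\alpha,0)}=\sum_j\kappa_j\Omega^{(j)}+O(|\theta|^2).$$

The last difference is exactly zero in an irrotational model. So (22), (23) and Lemma 2.3 give

$$\frac{H(\alpha,\kappa)-H(\alpha,0)}{nh^4}=\kappa^\top N\kappa+2\kappa^\top(L\alpha-\rho_*Z_n)+O_p\left((\eta+|\theta|)^2(\tau+\rho_*+|\theta|)\right).$$

Put $\kappa^*=N^{-1}(\rho_*Z_n-L\hat\alpha)$, which tends to zero, and let $s=\eta+|\hat\alpha|$. The inequality $H(\hat\theta)\le H(\hat\alpha,\kappa^*)$ gives $|\hat\kappa-\kappa^*|=o_p(s+|\hat\kappa|+|\kappa^*|)$. Hence

$$\hat\kappa=\kappa^*+o_p(s+\rho_*).\tag{26}$$

Next put $\alpha^*=\eta(B^\top B)^{-1}B^\top\xi_n$, and compare $\hat\theta$ with $(\alpha^*,0)$. By (26), both points have norm $O_p(s+\rho)$. At either point, the second line of (22) therefore equals $-2h\rho\,\zeta_n(\Omega_{\theta_0})$ up to

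$$O_p\left(h(s+\rho)^2\right)=O_p(hs^2+\eta^4)=o_p(s^2),$$

where we used (4). The first line equals $\frac12|B(\alpha-\alpha^*)|^2-\frac12|B\alpha^*|^2+O_p(s^3)$. So $H(\hat\theta)\le H(\alpha^*,0)$ gives $|\hat\alpha-\alpha^*|=o_p(s)$.

It follows that $s=O_p(\eta)$. With (26), this proves both expansions. The limits follow from Lemma 2.3 and $\rho/\eta=n^{1/2}/\lambda$. □

By (9), $\eta\xi_n$ is asymptotically the noise in one-sided kernel estimates of $\dot x_0(0)$ and $\dot x_0(1)$, with kernel $(s-1)e^{-s}$ and bandwidth $h$. Thus in Theorem 3.1, if the model is irrotational or $\lambda\gg n^{1/2}$, the leading error in $\hat\theta$ comes entirely from about $\sqrt{n\lambda}$ observations at each end. Its limit lies in a subspace of dimension at most $2d$, however many parameters there are. In a rotational model with $\Sigma\ne0$ and $n^{3/7}\ll\lambda\ll n^{1/2}$, the leading error instead comes from the whole record and is quadratic in the noise. For rotational models that are affine in $\theta$, we always have $\Sigma\ne0$.

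### 3.2 Linear systems

Both thresholds already occur for $\dot x=Ax$.

**Corollary 3.1.** *Let all $d^2$ entries of $A$ be unknown, with true value $A_0$ interior to $\Theta$. Suppose that the trajectory $x_0$ spans $\mathbb R^d$ and that $\lambda\to\infty$. If $x_0(0)$ and $x_0(1)$ span $\mathbb R^d$, the profiled estimate is consistent exactly when $\lambda\gg n^{1/3}$. Otherwise, and in particular whenever $d\ge3$, it is consistent exactly when $\lambda\gg n^{3/7}$.*

*Proof.* Here $r_A=(A-A_0)x_0$, so the spanning hypothesis gives (A1). It also gives $x_0(0)\ne0$, and hence (A2). If the two end states span $\mathbb R^d$, then $p_1=p$ and the model is irrotational.

Otherwise, choose a vector $\ell\ne0$ orthogonal to both end states. The matrix $x_0(0)\ell^\top$ annihilates both and is not symmetric. Moving $A$ in this direction changes $\Omega$ but not $b$, so the model is rotational. Theorem 2.2 applies in each case. □

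For a planar linear oscillator with all four coefficients unknown, the threshold is therefore $n^{3/7}$ when the record covers a whole number of half-periods, and $n^{1/3}$ for every other record length.
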